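\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\allowdisplaybreaks

\begin{document}

\title{\bf Rare Merging Makes Adam Converge: Sharp Rates for\\ $k$-Step Adam with Fixed Decay Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In $k$-step Adam, $N$ workers take $T$ steps each and merge their models and second moments once every $k$ steps. The convergence theorem of Zhao et al.\ (2022) for this method has two restrictive hypotheses: (a) the stochastic gradients are bounded; (b) the adaptive learning rates have total variation $O(\sqrt T)$. The second fails on simple noisy problems when the decay parameter $\beta_2$ is a constant. Later analyses of local Adam let $\beta_2$ tend to one as $T$ grows.\\

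\noindent In this paper, we remove both hypotheses and determine the worst-case rate. For fixed $\beta_1$, noise with a finite moment of order $p\in[2,3]$, heterogeneity $\zeta\le1$, and periods from logarithmic size up to $\sqrt T$, the best learning rate gives a squared stationarity error of exact order
\[
\frac1{\sqrt{NT}}+\frac{k^{1/3}}{T^{2/3}}+\Big(\frac{\zeta k}{T}\Big)^{2/3}+\frac1{k^2}\Big(\frac{1-\beta_2}{N}\Big)^{p-1}.
\]
The last term is the bias that makes Adam fail to converge, and it \emph{shrinks} when the workers communicate less. Linear speedup therefore holds precisely in a two-sided window of periods. For i.i.d.\ data and large $T$, this window is nonempty for every fixed $(\beta_1,\beta_2)$ under finite variance alone. For heterogeneous data and fixed $\beta_2$, the best speedup is of order $N^{(p-1)/2}$, so a third moment is exactly what linear speedup requires.
\end{abstract}

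\section{Introduction}

Large models are often trained with Adam~\citep{kingma} on many workers, and synchronizing the workers after every step is expensive. For click-through rate models, \citet{zhao} proposed $k$-step Adam. Each worker takes local steps with a shared second moment $v_t$. Every $k$ steps, the models are averaged and $v_t$ is refreshed. Their main theorem bounds a weighted squared gradient norm in dimension $d$ by\footnote{Their statement prints the first denominator as $\sqrt T N$. Their proof and corollary have $\sqrt{TN}$.}
\begin{equation}\label{eq:old}
O\Big(\frac{\sqrt d}{\sqrt{NT}}+\frac{d}{T^{1-\gamma}}+\frac{\sqrt d\,N}{T^{1.5-\gamma}}+\frac{Nk^2}{T}\Big).
\end{equation}
This gives linear speedup for $k\lesssim T^{1/4}N^{-3/4}$. The theorem assumes bounded stochastic gradients and, building on \citet{chen19}, a condition on the trajectory:
\begin{equation}\label{eq:var}
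\mathcal V_T:=\E\sum_{t=1}^T\big\|v_{t-1}^{-1/2}-v_t^{-1/2}\big\|_1=O(dT^\gamma),\qquad 0\le\gamma\le1/2.
\end{equation}

The method is run with constant decay parameters, for example $(\beta_1,\beta_2)=(0,0.999)$ in \citet{zhao}. Then $v_t$ keeps fluctuating, and $\mathcal V_T$ can be of order $T/k$ (Section~\ref{sec:disc}). In that case \eqref{eq:var} fails for all $k\lesssim T^{1/4}$. Later guarantees for local Adam~\citep{cheng25,liu26} require $1-\beta_2\lesssim T^{-1/2}$ instead. None of these results settles what happens when $\beta_2$ is constant.

\vspace{0.05in}
\textbf{Challenges \& approaches.}
The first challenge is that Adam with constant parameters need not converge, because its learning rate is correlated with its noise~\citep{reddi}. We use summation by parts to show that in $k$-step Adam this correlation costs something only at the merges. The cost is proportional to the current gradient, so it can be charged to the descent made in the neighboring $k$ steps. What remains is of order $1/k^2$, whereas total variation gives $1/k$.

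The second challenge is to find the bias of one merge when the gradients are unbounded. Within a round, a worker's noise affects only that worker's share of $v_t$. We compare its run with a noise-free continuation. This yields the exact dependence on $N$, $\beta_2$ and the tail of the noise.

\vspace{0.05in}
\textbf{Contributions.} Our results are the following.
\begin{itemize}
\item We prove a dimension-free bound for all $\beta_1,\beta_2\in[0,1)$, without bounded gradients, clipping or condition~\eqref{eq:var} (Theorem~\ref{thm:upper}). Under the hypotheses of \citet{zhao}, the theorem also implies~\eqref{eq:old}.
\item We prove a matching lower bound that holds for every learning rate (Theorem~\ref{thm:sharp}).
\item We characterize the periods that give linear speedup (Corollary~\ref{cor:window}). As far as we know, this is the first $O(1/\sqrt{NT})$ guarantee for local Adam with arbitrary fixed decay parameters and no trajectory condition. It also shows that merging \emph{too often} destroys the speedup.
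\end{itemize}

\section{Preliminaries}

This section recalls the rate that serves as our benchmark and the known ways to control the bias of Adam.

\subsection{Local SGD and Linear Speedup}

With $NT$ stochastic gradients of bounded variance, the optimal squared gradient norm on smooth non-convex problems has order $1/\sqrt{NT}$~\citep{arjevani}. A method attaining it has \emph{linear speedup}. Local SGD has linear speedup for $k\lesssim T^{1/2}N^{-3/2}$ on i.i.d.\ data, and for $k\lesssim T^{1/4}N^{-3/4}$ on heterogeneous data~\citep{yu,koloskova}. Minibatch SGD and some methods with a separate server learning rate allow longer periods~\citep{cheng24}. Our subject is $k$-step Adam itself, and our lower bounds are specific to it.

\subsection{Why Not Change the Optimizer?}

Several remedies for the bias of Adam are known. One can take a running maximum of the second moment~\citep{reddi}, enlarge the batch~\citep{zaheer}, move $\beta_2$ toward one~\citep{defossez,zhang}, move $\beta_1$ toward one~\citep{guo}, or reorder the update~\citep{adopt}. \citet{dereich} describe the bias that remains at fixed parameters and its decay with the batch size. \citet{lu} freeze the second moment to make communication cheaper.

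The distributed analyses in Table~\ref{tab} rely on such a remedy or assume~\eqref{eq:var}. The closest is that of \citet{cheng25}, extended by \citet{desloc}. It treats a clipped variant with local second moments. It holds with high probability and exploits weak convexity, two features that we do not pursue. We show that $k$-step Adam needs no further remedy, because a suitable period already makes the bias negligible.

\begin{table}[ht]
\centering\small
\caption{Periods with linear speedup for local Adam-type methods on i.i.d.\ data, for large $T$ and ignoring logarithms. The last two ranges are also necessary.}\label{tab}
\vspace{0.05in}
\begin{tabular}{llll}
\toprule
Analysis & Gradients or noise & Second moment & Period\\
\midrule
\citet{chen20} & bounded gradients & running maximum & $k\lesssim T^{1/4}N^{-3/4}$\\
\citet{zhao} & bounded gradients & condition \eqref{eq:var} & $k\lesssim T^{1/4}N^{-3/4}$\\
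\citet{liu26} & bounded gradients & $1-\beta_2\lesssim T^{-1/2}$ & $k\lesssim T^{1/4}N^{-3/4}$\\
\citet{cheng25} & 4th moment, clipped & $1-\beta_2\lesssim k^{-1}T^{-1/2}$ & $k\lesssim T^{1/2}N^{-3/2}$\\
\midrule
This paper & 2nd moment & any fixed $\beta_2$ & $\frac{T^{1/4}}{N^{1/4}}\lesssim k\lesssim \frac{T^{1/2}}{N^{3/2}}$\\[3pt]
This paper & 3rd moment & any fixed $\beta_2$ & $\frac{T^{1/4}}{N^{3/4}}\lesssim k\lesssim \frac{T^{1/2}}{N^{3/2}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{$k$-Step Model Merging with Fixed Decay Parameters}

Algorithm~\ref{alg} states the method. Vector operations are coordinate-wise, a bar denotes the average over workers, and $k$ divides $T$. The pseudocode of \citet{zhao} has no maximum with $\epsilon$. Their proof does use $v_t\ge\epsilon$, which the plain recursion does not guarantee, so we enforce it. The two versions coincide whenever that inequality holds.

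\begin{algorithm}[ht]
\caption{$k$-step Adam \citep{zhao}, with the floor $\epsilon$ made explicit}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, period $k$, starting point $x_1$
\STATE {\bf Initialize:} $x_{1,i}=x_1$, $m_{0,i}=0$, $v_{0,i}=v_0=\epsilon\mathbf 1$
\FOR{$t=1,\dots,T$, on every worker $i$}
\STATE Draw $g_{t,i}=\nabla f_i(x_{t,i})+\xi_{t,i}$
\STATE $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i}$, \quad $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2$
\IF{$k$ does not divide $t$}
\STATE $v_t=v_{t-1}$, \quad $x_{t+1,i}=x_{t,i}-\alpha\, m_{t,i}/\sqrt{v_t}$
\ELSE
\STATE $v_t=\max(\epsilon,\bar v_t)$, \quad $x_{t+1,i}=\bar x_t-\alpha\,\bar m_t/\sqrt{v_t}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, and we make three assumptions.

\textbf{B1:} Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.

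\textbf{B2:} $g_{t,i}=g_i(x_{t,i},\omega_{t,i})$ with independent seeds $\omega_{t,i}$. For every $x$, the error $g_i(x,\omega_{t,i})-\nabla f_i(x)$ has mean zero, and its Euclidean norm has $L^p$ norm at most $\sigma$. Here $p\in[2,\infty]$.

\textbf{B3:} $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for every $x$.

\vspace{0.1in}
For $p=2$ these are the usual assumptions for local SGD, and i.i.d.\ data correspond to $\zeta=0$. Bounded stochastic gradients imply the bounds in \textbf{B2} and \textbf{B3}. We keep the error measure of \citet{zhao}, multiplied by $\sqrt\epsilon$:
\[
\cE_T=\frac{\sqrt\epsilon}{T}\sum_{t=1}^T\E\Big\|\frac{\nabla f(\bar x_t)}{v_t^{1/4}}\Big\|^2 .
\]

\begin{theorem}\label{thm:upper}
There are $c_0,C>0$, depending only on $\beta_1$, such that the following holds. Assume \textbf{B1--B3} with $p\in[2,3]$, and let $\eta=\alpha/\sqrt\epsilon$ satisfy $L\eta k\le c_0$. Put
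\[
\rho=\frac{(1-\beta_2)\sigma^2}{N\epsilon},\qquad
\cB=\min\Big\{\frac{\sigma^2}{N},\ (\sigma^2+\zeta^2)\rho^{p-1}+\beta_1^{2k}\frac{\sigma^2}{N}\Big\}.
\]
Then $\cE_T\le CU$, where
\begin{equation}\label{eq:U}
U=\frac{\Delta}{\eta T}+\frac{L\eta\sigma^2}{N}+L^2\eta^2\big(k\sigma^2+k^2\zeta^2\big)+\frac{\cB}{k^2}.
\end{equation}
The unweighted gradients satisfy
\begin{equation}\label{eq:euclid}
\Big(\frac1T\sum_{t=1}^{T-1}\E\|\nabla f(\bar x_t)\|\Big)^2\le C\Big(1+\frac{\sigma^2+\zeta^2+U}{\epsilon}\Big)U.
\end{equation}
If also $\|g_{t,i}\|_\infty\le G$, then $\cE_T\le CU$ remains true with $\cB/k^2$ replaced by $G^2\sqrt\epsilon\,\mathcal V_T/T$.
\end{theorem}

The last sentence recovers~\eqref{eq:old}. Take $p=2$, $\sigma^2=\zeta^2=dG^2$, and their learning rate $\alpha=\min\{\sqrt{N/(Td)},\sqrt\epsilon/(4L)\}$. If this rate has $L\eta k>c_0$, then $\cE_T\le dG^2$ is already bounded by a multiple of the third term of $U$.

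To state the sharp rate, let $\cE_T^*=\inf_{\alpha>0}\sup\cE_T$. The supremum is over all problems, in any dimension, that satisfy \textbf{B1--B3}.

\begin{theorem}\label{thm:sharp}
Fix $L,\Delta,\epsilon>0$, $\sigma\ge3\sqrt\epsilon$ and $\beta_1\in[0,1)$. Implied constants depend only on these five numbers. Let $N,k\ge2$, $\zeta\in[0,1]$, $\beta_2\in[0,1)$, $p\in[2,\infty]$, and
\[
q=\Big(\frac{1-\beta_2}{N}\Big)^{(\min\{p,3\}-1)/2}.
\]
If $k\le\sqrt T$ and $\beta_1^{2k}\le Nq^2$, then
\begin{equation}\label{eq:sharp}
\cE_T^*\asymp\frac1{\sqrt{NT}}+\frac{k^{1/3}}{T^{2/3}}+\Big(\frac{\zeta k}{T}\Big)^{2/3}+\frac{q^2}{k^2}.
\end{equation}
If $k>\sqrt T$, then $\cE_T^*\gtrsim1/\sqrt T$, so additional workers give no speedup. The lower bounds do not need $\beta_1^{2k}\le Nq^2$. They hold in dimension one, and for $p>3$ they hold with $|g_{t,i}|\le2\sqrt\epsilon$.
\end{theorem}

The condition $\beta_1^{2k}\le Nq^2$ holds if $\beta_1=0$ or if $k\ge(1-\beta_1)^{-1}\log\frac{N}{1-\beta_2}$. Comparing each term of~\eqref{eq:sharp} with the first gives the following.

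\begin{corollary}\label{cor:window}
Under the conditions of~\eqref{eq:sharp}, $\cE_T^*\lesssim1/\sqrt{NT}$ if and only if
\[
q\,(NT)^{1/4}\ \lesssim\ k\ \lesssim\ \min\Big\{\frac{T^{1/2}}{N^{3/2}},\ \frac{T^{1/4}}{\zeta N^{3/4}}\Big\}.
\]
\end{corollary}

\noindent\textbf{Discussion.}
The upper end of the window is that of local SGD. On i.i.d.\ data it allows $O(N^{3/2}T^{1/2})$ merges, compared with $O(N^{3/4}T^{3/4})$ from~\eqref{eq:old}. The lower end has no counterpart for SGD. For fixed $\beta_2$ and bounded gradients it equals $T^{1/4}N^{-3/4}$. The true window thus begins where the range of \citet{zhao} ends, and their corollary becomes false for periods of smaller order if \eqref{eq:var} is simply deleted.

For $\zeta=1$ and large $T$, minimizing \eqref{eq:sharp} over $k$ gives $\sqrt{\max\{q,1/N\}/T}$. The speedup is therefore $\min\{N,1/q\}$. With $\beta_2$ fixed, it is of order $\sqrt N$ under finite variance, and it is linear exactly when $p\ge3$. Under finite variance, linear speedup is restored exactly when $1-\beta_2\lesssim1/N$, a condition that does not involve $T$.

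Steps 1 and 2 of the proof adapt the standard consensus and momentum-error estimates~\citep{yu,guo}. Replacing an adaptive step size by a decorrelated surrogate is an idea of \citet{ward}, used for Adam by \citet{defossez}. Step 4 constructs such a surrogate for one worker at a time.

\vspace{0.2in}
\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
Constants in this proof depend only on $\beta_1$. Write $\beta=\beta_1$, $a=1-\beta$, $h=L\eta$, $\nu=\sigma^2/N$, $R=T/k$ and $\cE=\cE_T$. Let $U_0$ be the sum of the first three terms of~\eqref{eq:U}. We take $c_0\le a/2$, so $h\le a/2$ and $hk\le1/2$. Round $r$ is $I_r=\{(r-1)k+1,\dots,rk\}$. Define
\[
D_t=\operatorname{diag}\big(\sqrt{\epsilon/v_t}\big),\qquad F_t=\nabla f(\bar x_t),\qquad F_0=F_1,\qquad u_t=D_t\bar m_t,\qquad \|y\|_D^2=\langle y,Dy\rangle .
\]
Then $0\prec D_t\preceq I$, and $D_t$ changes only at multiples of $k$. Moreover,
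\[
\bar x_{t+1}=\bar x_t-\eta u_t,\qquad \|F_{t+1}-F_t\|\le h\|u_t\|,\qquad \cE=\frac1T\sum_{t=1}^T\E\|F_t\|_{D_t}^2 .
\]
For a random sequence put $[y]^2=\frac1T\sum_{t=1}^T\E\|y_t\|^2$. The iterates and gradients have finite second moments, by induction on $t$. Smoothness gives $\|\nabla f\|^2\le2L(f-\inf f)$, and hence $\|F_1\|^2/T\le U_0$.

\vspace{0.05in}
\emph{Step 1: consensus.}
Let $\Lambda^2=\max_{t\le T}\frac1N\sum_i\E\|x_{t,i}-\bar x_t\|^2$. For $t\in I_r$,
\[
x_{t,i}-\bar x_t=-\eta D_{(r-1)k}\sum_{s\in I_r,\,s<t}(m_{s,i}-\bar m_s)=-\eta D_{(r-1)k}\sum_{l<t}c_l\,(g_{l,i}-\bar g_l),
\]
with deterministic weights $c_l\in[0,1]$ of total at most $k$. Decompose
\begin{equation}\label{eq:decomp}
g_{l,i}-F_l=\xi_{l,i}+\big(\nabla f_i(\bar x_l)-F_l\big)+\big(\nabla f_i(x_{l,i})-\nabla f_i(\bar x_l)\big).
\end{equation}
Centering over $i$ removes $F_l$ and does not increase a mean square over $i$. The $\xi_{l,i}$ are orthogonal in $L^2$. Minkowski's inequality therefore gives $\Lambda\le\eta(\sigma\sqrt k+k\zeta+kL\Lambda)$, so $L^2\Lambda^2\le8U_0$.

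\vspace{0.05in}
\emph{Step 2: descent.}
Let $n_0=0$ and $n_t=\beta n_{t-1}+a\bar\xi_t$, so that $\E\|n_t\|^2\le\nu$. Unrolling the momentum gives $\bar m_t=F_t+n_t+e_t$, where
\[
e_t=-\beta^tF_1-\sum_{s=1}^{t-1}\beta^{t-s}(F_{s+1}-F_s)+\sum_{s=1}^t\frac{a\beta^{t-s}}N\sum_i\big(\nabla f_i(x_{s,i})-\nabla f_i(\bar x_s)\big).
\]
By Young's convolution inequality, $[e]\le\sqrt{U_0/a}+(h/a)[u]+L\Lambda$. Also $[u]\le\sqrt{\cE}+\sqrt\nu+[e]$. Put $H=h([u]^2+\nu)$. Since $h/a\le1/2$ and $h\nu\le U_0$, we obtain
\begin{equation}\label{eq:H}
[u]^2\lesssim\cE+U_0+\nu,\qquad H\lesssim h\cE+U_0,\qquad [e]^2\lesssim U_0+H .
\end{equation}
Now sum the inequality $f(\bar x_{t+1})\le f(\bar x_t)-\eta\langle F_t,u_t\rangle+\frac{\eta h}2\|u_t\|^2$, and use $f(\bar x_{T+1})\ge\inf f+\|F_{T+1}\|^2/(2L)$. This yields
\begin{equation}\label{eq:descent}
\cE\le U_0-\frac{\E\|F_{T+1}\|^2}{2hT}+\sqrt{\cE}\,[e]+\frac H2-S,\qquad S:=\frac1T\sum_{t=1}^T\E\langle D_tF_t,n_t\rangle .
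\end{equation}

\emph{Step 3: reduction to the merges.}
The vector $D_{t-1}F_{t-1}$ is determined before step $t$. Thus $\E\langle D_{t-1}F_{t-1},n_t\rangle=\beta\,\E\langle D_{t-1}F_{t-1},n_{t-1}\rangle$, and summing over $t$ gives
\begin{align*}
aTS&=\sum_{t=1}^T\E\langle D_tF_t-D_{t-1}F_{t-1},n_t\rangle-\beta\,\E\langle D_TF_T,n_T\rangle\\
&=\sum_{r=1}^{R-1}\E\langle F_{rk},(D_{rk}-D_{rk-1})n_{rk}\rangle+\sum_{t=2}^T\E\langle F_t-F_{t-1},D_{t-1}n_t\rangle\\
&\qquad+\E\langle F_T,(aD_T-D_{T-1})n_T\rangle .
\end{align*}
Every matrix in the last expression has norm at most one. The middle sum is at most $TH/2$ in absolute value. For the last term we use $\|F_T\|\le\|F_{T+1}\|+h\|u_T\|$, together with
\[
\frac{\E\|F_{T+1}\|\|n_T\|}{aT}\le\frac{\E\|F_{T+1}\|^2}{2hT}+\frac{h\nu}{2a^2T},\qquad h\,\E\|u_T\|\|n_T\|\le \frac{TH}2 .
\]
In the first sum we replace $F_{rk}$ by $\hat F_r:=F_{(r-1)k+1}$, the gradient at the start of the round. This costs at most $h\sum_r\sum_{s\in I_r}\E\|u_s\|\|n_{rk}\|\le TH/2$. Inserting these estimates and \eqref{eq:H} in~\eqref{eq:descent}, we get
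\begin{equation}\label{eq:master}
\cE\lesssim U_0+H+|J|,\qquad J:=\frac1T\sum_{r=1}^{R-1}\E\langle\hat F_r,(D_{rk}-D_{rk-1})n_{rk}\rangle .
\end{equation}
If $\|g_{t,i}\|_\infty\le G$, then $\|\hat F_r\|_\infty\le G$ and $\|n_t\|_\infty\le2G$, so $|J|\le2G^2\sqrt\epsilon\,\mathcal V_T/T$. With \eqref{eq:H} and small $c_0$, this proves the last sentence of the theorem.

For the general case, put $V=\cE+U_0+h^2k^2[u]^2$. We claim that
\begin{align}
W&:=\frac1R\sum_{r=1}^{R-1}\E\big(\|\hat F_r\|_{D_{rk}}^2+\|\hat F_r\|_{D_{rk-1}}^2\big)\lesssim V,\label{eq:W}\\
Z&:=\frac1R\sum_{r=1}^{R-1}\max_{l\in I_r}\frac1N\sum_i\E\|g_{l,i}-\hat F_r\|^2\lesssim\sigma^2+\zeta^2+V.\label{eq:Z}
\end{align}
To see this, let $K_r=\{(r-1)k,\dots,(r+1)k-1\}$ and $P_r=h\sum_{s\in K_r,\,s\ge1}\|u_s\|$. Then $\|F_t-\hat F_r\|\le P_r$ on $K_r$, and $\frac1R\sum_r\E P_r^2\le4h^2k^2[u]^2$. The matrix $D_t$ equals $D_{rk-1}$ on the first half of $K_r$ and $D_{rk}$ on the second. Averaging $\|\hat F_r\|_{D_t}^2\le2\|F_t\|_{D_t}^2+2P_r^2$ over $t\in K_r$ and over $r$ gives~\eqref{eq:W}. The index $t=0$ contributes only $O(\|F_1\|^2/T)$. The bound \eqref{eq:Z} follows from \eqref{eq:decomp}, Step 1 and $\|F_l-\hat F_r\|\le P_r$.

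By Cauchy--Schwarz we already have
\begin{equation}\label{eq:crude}
k|J|\le\sqrt{2W\nu}\lesssim\sqrt{V\nu}.
\end{equation}

\emph{Step 4: the bias of one merge.}
Assume $\rho\le1$, and put $\tau=\sqrt{(1-\beta_2)/(N\epsilon)}$, so that $\rho=\tau^2\sigma^2$. Expand
\begin{equation}\label{eq:expand}
n_{rk}=\beta^kn_{(r-1)k}+\sum_{\ell=1}^k\frac{a\beta^{\ell-1}}N\sum_i\xi_{rk-\ell+1,i}.
\end{equation}
As in~\eqref{eq:crude}, the first term contributes at most $\beta^k\sqrt{2W\nu}$ to $k|J|$.

Fix $r,\ell,i$, and write $s=rk-\ell+1$, $D=D_{rk}$ and $\hat F=\hat F_r$. Let $\cG$ be generated by all seeds up to time $rk$ except $\omega_{s,i},\dots,\omega_{rk,i}$. The workers do not interact within a round. Hence $\hat F$, $D_{rk-1}$, $x_{s,i}$, $m_{s-1,i}$, and every gradient up to time $rk$ other than $g_{s,i},\dots,g_{rk,i}$, are $\cG$-measurable. With $Y=\sum_{l=s}^{rk}\|\xi_{l,i}\|$, assumption \textbf{B2} gives
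\[
\E[\xi_{s,i}\mid\cG]=0,\qquad \E[Y^p\mid\cG]\le(\ell\sigma)^p .
\]

Restart worker $i$ from $(x_{s,i},m_{s-1,i})$ and run its local steps with exact gradients $\tilde g_l=\nabla f_i(\tilde x_l)$, for $s\le l\le rk$. This run is $\cG$-measurable, and
\[
x_{l,i}-\tilde x_l=-\eta D_{rk-1}\sum_{l'=s}^{l-1}(1-\beta^{l-l'})(g_{l',i}-\tilde g_{l'}).
\]
So $\Sigma=\sum_{l=s}^{rk}\|g_{l,i}-\tilde g_l\|$ satisfies $\Sigma\le Y+hk\Sigma$, which gives $\Sigma\le2Y$.

Let $\tilde D$ be computed like $D$, with $\tilde g_l$ in place of $g_{l,i}$ for $s\le l\le rk$. Put $A=\|\hat F\|_{\tilde D}$ and $M=\max_l\|\tilde g_l-\hat F\|$. All three are $\cG$-measurable. In coordinate $j$,
\[
D_j^{-1}=\max\Big\{1,\Big(\chi_j+\tau^2\sum_{l=s}^{rk}\beta_2^{rk-l}(g_{l,i})_j^2\Big)^{1/2}\Big\},
\]
where $\chi_j\ge0$ is the same for $D$ and $\tilde D$. The triangle inequality in $\ell_2$ gives the first bound below. The second holds because $y\mapsto\max\{1,\sqrt y\}$ is $\frac12$-Lipschitz:
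\begin{equation}\label{eq:two}
|D_j^{-1}-\tilde D_j^{-1}|\le2\tau Y,\qquad |D_j^{-1}-\tilde D_j^{-1}|\le2\tau^2Y(|\hat F_j|+M)+2\tau^2Y^2 .
\end{equation}
Use the first when $\tau Y\ge1$ and the second otherwise. Since $1\le p-1\le2$ and $D_j\le1$,
\[
|D_j-\tilde D_j|\le2\tilde D_j\big(\tau^2Y(|\hat F_j|+M)+(\tau Y)^{p-1}\big).
\]
Both $D_{rk-1}\hat F$ and $\tilde D\hat F$ are orthogonal to $\xi_{s,i}$ in $L^2$. Using $\|\xi_{s,i}\|\le Y$ and conditioning on $\cG$, we get
\begin{align}
\big|\E\langle\hat F,(D-D_{rk-1})\xi_{s,i}\rangle\big|
&=\big|\E\langle\hat F,(D-\tilde D)\xi_{s,i}\rangle\big|\nonumber\\
&\le2\,\E\big[\tau^2Y^2(A^2+AM)+\tau^{p-1}Y^pA\big]\nonumber\\
&\le2\ell^3\,\E\big[\rho A^2+\rho AM+\sigma\rho^{(p-1)/2}A\big].\label{eq:one}
\end{align}

It remains to return from $\tilde D$ to $D$. The first bound in~\eqref{eq:two} implies $D\succeq\tilde D/(1+2\tau Y)$. By Jensen's inequality,
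\[
\E\big[\|\hat F\|_D^2\mid\cG\big]\ge\frac{A^2}{1+2\ell\sqrt\rho}\ge\frac{A^2}{3\ell}.
\]
Also $M\le2Y+\sum_{l=s}^{rk}\|g_{l,i}-\hat F\|$. So, for fixed $\ell$,
\[
\frac1{RN}\sum_{r,i}\E A^2\le3\ell W,\qquad \frac1{RN}\sum_{r,i}\E M^2\lesssim\ell^2(\sigma^2+Z).
\]
Sum \eqref{eq:one} with the weights in~\eqref{eq:expand}, and apply Cauchy--Schwarz, \eqref{eq:W} and \eqref{eq:Z}. Since $\sum_\ell\beta^{\ell-1}\ell^5\lesssim1$ and $\rho\le\rho^{(p-1)/2}$, the result is
\begin{equation}\label{eq:fine}
k|J|\lesssim\sqrt{V\big((\sigma^2+\zeta^2)\rho^{p-1}+\beta^{2k}\nu\big)}+\rho V .
\end{equation}

\emph{Step 5: absorption.}
Let $c_1\in(0,1)$. If $\rho>c_1$ or $\cB=\nu$, then $\cB\ge c_1^2\nu$ and we use~\eqref{eq:crude}. Otherwise we use~\eqref{eq:fine}. In both cases $k|J|\lesssim c_1^{-1}\sqrt{V\cB}+c_1V$. Because $\cB\le\nu$ and $hk\le1$,
\[
\frac{\sqrt{V\cB}}k\le\frac{\sqrt{(\cE+U_0)\cB}}k+H,\qquad \frac Vk\le\cE+U_0+H .
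\]
Now \eqref{eq:master} and \eqref{eq:H} give, with a constant independent of $c_1$,
\[
\cE\lesssim\Big(c_1+\frac h{c_1}\Big)\cE+\frac1{c_1}\Big(U_0+\frac{\sqrt{(\cE+U_0)\cB}}k\Big).
\]
Choose first $c_1$ and then $c_0\ge h$ small enough to absorb the first term. Young's inequality yields $\cE\lesssim U_0+\cB/k^2=U$.

\vspace{0.05in}
\emph{Step 6: the unweighted gradient.}
Put $\vartheta=\beta_2^k$, fix a coordinate $j$, and let $y_r=1/(D_{rk})_j$. The vector $\bar v_{rk}$ equals $\vartheta\bar v_{(r-1)k}$ plus $1-\vartheta$ times a weighted average of the $g_{l,i}^2$ in round $r$. Let $Z_r$ be the same average of $\|g_{l,i}-\hat F_r\|^2$. Then
\[
y_r^2\le1+\frac2\epsilon\sum_{r'=1}^r(1-\vartheta)\vartheta^{r-r'}\big(Z_{r'}+(\hat F_{r'})_j^2\big).
\]
Divide by $y_r$, use $y_r\ge\max\{1,\vartheta^{(r-r')/2}y_{r'}\}$, and maximize over $j$:
\[
\|D_{rk}^{-1}\|\le1+\frac2\epsilon\sum_{r'=1}^r(1-\vartheta)\vartheta^{(r-r')/2}\big(Z_{r'}+\|\hat F_{r'}\|_{D_{r'k}}^2\big).
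\]
Since $(1-\vartheta)/(1-\sqrt\vartheta)\le2$, we get $\frac1T\sum_{t<T}\E\|D_t^{-1}\|\le1+4(Z+W)/\epsilon$. By \eqref{eq:H}, \eqref{eq:W} and \eqref{eq:Z}, $Z+W\lesssim\sigma^2+\zeta^2+U$. Finally $\|F_t\|\le\|D_t^{-1}\|^{1/2}\|F_t\|_{D_t}$, and Cauchy--Schwarz proves~\eqref{eq:euclid}.
\hfill$\square$

\section{Worst-Case Evaluation}

We prove Theorem~\ref{thm:sharp} by answering two questions.
\begin{itemize}
\item Can any learning rate avoid the errors from noise and local drift?
\item Does the bias $q^2/k^2$ really occur?
\end{itemize}

\noindent\textbf{Setting.}
We work under the hypotheses of Theorem~\ref{thm:sharp}, so constants may depend on $L,\Delta,\sigma,\epsilon,\beta_1$. We keep the notation $\beta,a,\eta,h,D_t$, and write $\cE^{\rm w}$ for $\sup\cE_T$ at a given learning rate. All examples have $d=1$ and $x_1=0$. If all stochastic gradients have size at most $\sqrt\epsilon$, then $D_t\equiv1$ and
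\begin{equation}\label{eq:unroll}
\bar x_t=-\eta\sum_{s<t}(1-\beta^{t-s})\bar g_s .
\end{equation}

\subsection{Noise and Local Drift}

The drift example uses a piecewise quadratic, a device of \citet{glasgow} for local SGD. The argument below also handles momentum.

\begin{lemma}\label{lem:sgd}
(a) $\cE^{\rm w}\gtrsim1/(1+hT)$ and $\cE^{\rm w}\gtrsim1/T$.

(b) If $8/T\le\lambda\le\min\{h,a\}/15$ and $\kappa=\min\{k,1/\lambda\}$, then $\cE^{\rm w}\gtrsim\lambda/N+\lambda^2\kappa+\lambda^2\kappa^2\zeta^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:sgd}:}
(a) Use identical workers and exact gradients. Let $b^2=\min\{\epsilon,L\Delta/(1+hT)\}$ with $b>0$, and let $f'=b$ on $[-\eta bT,\infty)$. To the left of this half-line, let $f'$ fall to zero with slope $L$ and then stay zero. The initial gap is $\eta Tb^2+b^2/(2L)\le\Delta$. The iterates remain in the half-line, so $\cE_T=b^2$. For the second bound, take the half-line $[0,\infty)$ and $b^2=\min\{\epsilon,L\Delta\}$, and keep only the term $t=1$.

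(b) Put $\mu=\lambda/\eta\le L/2$, $\sigma_0=\sqrt\epsilon/90$ and $\zeta_0=\min\{\zeta,\sigma_0\}\gtrsim\zeta$. Form $\lfloor N/2\rfloor$ pairs of workers. Give the members of each pair the signs $s_i=+1$ and $-1$, and give an unpaired worker $s_i=0$. Let
\[
f_i'=f'+\zeta_0s_i,\qquad g_{t,i}=f_i'(x_{t,i})+\sigma_0\omega_{t,i},
\]
with independent uniform signs $\omega_{t,i}$. We use two functions $f$. Both have $f'(0)=0$, and all difference quotients of $f'$ lie in $[\mu,2\mu]$.

\emph{The gradients stay below $\sqrt\epsilon$.}
Consider any recursion
\[
m_t=\beta m_{t-1}+a(\mu_ty_t+w_t),\qquad y_{t+1}\in\{y_t-\eta m_t,\,0\},\qquad y_1=m_0=0,
\]
with $\mu_t\in[\mu,2\mu]$ and $|w_t|\le K$. Let $z_t=y_t-\eta\beta m_{t-1}/a$. We show by induction that $\mu|y_t|\le2K$, $|m_{t-1}|\le5K$ and $\mu|z_t|\le5K/3$.

These bounds imply $|m_t|\le5K$, so $\mu|y-z|\le K/3$ at times $t$ and $t+1$. If $y_{t+1}=0$, the induction step is complete. Otherwise
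\[
z_{t+1}=(1-\eta\mu_t)z_t-\eta\big(w_t+\mu_t(y_t-z_t)\big).
\]
Hence $\mu|z_{t+1}|\le(1-\lambda)\frac{5K}3+\lambda\frac{5K}3$, and so $\mu|y_{t+1}|\le2K$.

Apply this to the run with $D_t\equiv1$. The difference of two workers obeys the recursion with $K=4\sigma_0$, so $\mu|x_{t,i}-\bar x_t|\le8\sigma_0$. The average then obeys it with $K=18\sigma_0$, so $\mu|\bar x_t|\le36\sigma_0$. Thus $|f'(x_{t,i})|\le88\sigma_0$ and $|g_{t,i}|\le\sqrt\epsilon$, and this run is the run of Algorithm~\ref{alg}. Truncating $f'$ at $\pm88\sigma_0$ leaves it unchanged and makes the oracle bounded everywhere.

\emph{Noise.}
Take $f'(x)=\mu x$. By~\eqref{eq:unroll}, $\mu\bar x_t=-\sum_{s<t}H_{t-s}\bar\xi_s$, where
\[
H_j=\lambda(1-\beta^j)-\lambda\sum_{l=1}^{j-1}(1-\beta^{j-l})H_l .
\]
For $j\le1/(2\lambda)$, induction gives $\lambda\ge H_j\ge\lambda(1-\beta^j)(1-\lambda j)\ge a\lambda/2$. So $\E f'(\bar x_t)^2\gtrsim\lambda/N$ for every $t>T/2$.

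\emph{Drift.}
Take $f'(x)=\mu(3x+|x|)/2$ and $\ell=\lfloor\kappa/2\rfloor\ge\kappa/4$. Call $t$ good if $t+\ell\le T/2$ and $t,t+\ell$ lie in the same round. We have $\ell\le k/2$, $\ell\le T/16$ and $T\ge120$. So at least $(\lfloor T/2\rfloor-\ell)/2\ge T/5$ times are good.

For a pair $(i,i')$ with $s_i=1$, let $y_t=x_{t,i}-x_{t,i'}$. For good $t$,
\[
y_{t+\ell}-y_t=-\eta\,\Xi_t-\eta\sum_{s=t}^{t+\ell-1}\sum_{l\le s}a\beta^{s-l}\big(f'(x_{l,i})-f'(x_{l,i'})\big),
\]
where $\Xi_t=\sum_lc_l\big(2\zeta_0+\sigma_0(\omega_{l,i}-\omega_{l,i'})\big)$. The weights $c_l$ are deterministic and nonnegative, and $c_l\ge a$ for $t\le l<t+\ell$.

Thus $\Xi_t$ is a constant plus a symmetric sum $\Xi'$ of weighted signs, and $\E|\Xi_t|\ge\max\{\E\Xi_t,\E|\Xi'|\}$. The bound $\E\Xi'^4\le3(\E\Xi'^2)^2$ and H\"older's inequality give $\E|\Xi'|\ge(\E\Xi'^2/3)^{1/2}$. Hence $\E|\Xi_t|\gtrsim\sqrt\kappa+\kappa\zeta$. On the other hand,
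\[
\eta\sum_{t\ \rm good}\E|\Xi_t|\le(2+2\lambda\ell)\sum_{s\le T/2}\E|y_s|\le3\sum_{s\le T/2}\E|y_s| .
\]
Put $Y_s=\frac1N\sum_i\E|x_{s,i}|$. Summing over the pairs gives $\sum_{s\le T/2}Y_s\gtrsim T\eta(\sqrt\kappa+\kappa\zeta)$.

Let $X=\frac1T\sum_{t\le T}\E|\bar x_t|$, and choose $t\in(T/2,T]$ with $\E|\bar x_t|\le2X$. Since $\E\bar g_s=\frac\mu2(3\E\bar x_s+Y_s)$, equation \eqref{eq:unroll} gives
\[
2X\ge-\E\bar x_t\ge\frac{a\lambda}2\sum_{s\le T/2}Y_s-\frac32\lambda TX .
\]
As $\lambda T\ge8$, we get $X\gtrsim\eta(\sqrt\kappa+\kappa\zeta)$. Finally $\cE_T\ge\mu^2X^2$. The worse of the two examples proves (b).
\hfill$\square$

\subsection{Bias of Frequent Merging}

The next example uses rare large gradients, as does the counterexample of \citet{reddi}. For $p\le3$ they are scaled so that one worker can change the merged second moment by a constant factor.

\begin{lemma}\label{lem:bias}
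There is a constant $C_2$ such that $\cE^{\rm w}\gtrsim q^2/k^2$ whenever $T\ge C_2k^2/q^2$, even for identical workers.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:bias}:}
By Lemma~\ref{lem:sgd}(a), we may assume $h\ge1/(8T)$. Put $\mu=1/(8\eta T)\le L$, $b=\sqrt\epsilon$ and $\theta=(1-\beta_2)/N$. Let $f_i'(x)=f'(x)$ be $\mu x$ truncated at $\pm b/4$. Set
\[
(B,\pi)=\Big(b\sqrt{1+3/\theta},\ \tfrac14(b/B)^p\Big)\quad\text{if }p\le3,\qquad (B,\pi)=\big(2b,\tfrac1{16}\big)\quad\text{if }p>3 .
\]
In both cases $\pi\le1/4$, $\pi B\le b/4$ and $\pi B^2\le b^2/4$.

Draw independent Bernoulli($\pi$) indicators $I_{t,i}$. If $I_{t,i}=1$, return $g_{t,i}=B$. Otherwise use fresh randomness to return $\pm b$ with mean $(f'(x_{t,i})-\pi B)/(1-\pi)$, which lies in $[-b,b]$. This oracle is unbiased. Its noise has $L^p$ norm at most $3b\le\sigma$, because $\E|g_{t,i}|^p\le\frac54b^p$ if $p\le3$ and $|g_{t,i}|\le2b$ if $p>3$.

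The size $|g_{t,i}|\ge b$ depends only on $I_{t,i}$. So $\bar v_t\ge\epsilon$ and $\E\bar v_t\le5\epsilon/4$, and $D_t$ is a nonincreasing function of the indicators alone. Given all indicators and all randomness before time $s$, the mean of $g_{s,i}$ is
\[
\frac{B(I_{s,i}-\pi)+(1-I_{s,i})f'(x_{s,i})}{1-\pi}.
\]
Let $\delta_{t,s}=\E[D_t\mid I_{s,i}=0]-\E[D_t\mid I_{s,i}=1]\ge0$. It follows that
\begin{equation}\label{eq:corr}
-\E[D_tg_{s,i}]\ge\pi B\,\delta_{t,s}-2\,\E|f'(x_{s,i})| .
\end{equation}

We claim that $\pi B\delta_{t,t}\ge bq/64$ at every merge time $t$. Switching $I_{t,i}$ from 0 to 1 adds $\theta(B^2-\epsilon)$ to $v_t$.
\begin{itemize}
\item If $p\le3$, this increment is $3\epsilon$, so $D_t\le1/2$ when $I_{t,i}=1$. Jensen's inequality gives $\E[D_t\mid I_{t,i}=0]\ge\sqrt{4/5}$. Hence $\delta_{t,t}\ge1/4$. Also $\pi B=\frac b4(b/B)^{p-1}\ge bq/16$.
\item If $p>3$, the increment is $3\theta\epsilon$ and $v_t\in[\epsilon,4\epsilon]$. Hence $\delta_{t,t}\ge3\theta/16=3q/16$. Also $\pi B=b/8$.
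\end{itemize}

Let $X=\frac1T\sum_{t\le T}\E|f'(\bar x_t)|$, and choose $t\in(T/2,T]$ with $\E|f'(\bar x_t)|\le2X$. For $C_2\ge2$, at least $T/(4k)$ merges precede $t$. Since $\E|g_{s,i}|\le2b$, we have $\mu\,\E|x_{s,i}-\bar x_s|\le4\mu\eta kb=kb/(2T)$. Insert \eqref{eq:corr} in $\bar x_t=-\eta\sum_{l<t}\sum_{s\le l}a\beta^{l-s}D_l\bar g_s$ to get
\[
\mu\,\E\bar x_t\ge\frac1{8T}\Big(\frac T{4k}\cdot\frac{abq}{64}-2TX-kb\Big).
\]

For the opposite direction, note that $\mu|\bar x_t|\le Q:=\frac1{8TN}\sum_{s\le T}\sum_i|g_{s,i}|$. The summands are independent, $\E Q\le b/4$ and $\operatorname{Var}Q\le b^2/T$. Since $\mu\bar x_t\le|f'(\bar x_t)|+(Q-b/4)_+$, we have $\mu\,\E\bar x_t\le2X+b/\sqrt T$. Therefore
\[
3X\ge b\Big(\frac{aq}{2048\,k}-\frac k{8T}-\frac1{\sqrt T}\Big).
\]
For large $C_2$ this gives $X\gtrsim q/k$. By Cauchy--Schwarz, $X^2\le\cE_T\max_t\E D_t^{-1}\le\sqrt{5/4}\,\cE_T$.
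\hfill$\square$

\subsection{Matching the Two Bounds}

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}:}
Suppose first that $k\le\sqrt T$, and put
\[
\lambda_0=\min\big\{\sqrt{N/T},\ (kT)^{-1/3},\ (\zeta^2k^2T)^{-1/3}\big\}.
\]
Then $T^{-2/3}\le\lambda_0\le1/k$. Both $1/(\lambda_0T)$ and $\lambda_0/N+\lambda_0^2k+\lambda_0^2k^2\zeta^2$ have the order of the sum of the first three terms of~\eqref{eq:sharp}. The upper bound is Theorem~\ref{thm:upper} with exponent $\min\{p,3\}$ and $h=c_0\lambda_0$.

For the lower bounds, $\cE^{\rm w}\gtrsim1/T$ lets us assume that $T$ exceeds a large constant. Then $\lambda=a\lambda_0/15\ge8/T$. Take any learning rate. If $h<15\lambda$, apply Lemma~\ref{lem:sgd}(a). Otherwise apply Lemma~\ref{lem:sgd}(b), where $\kappa=k$. Either way $\cE^{\rm w}\gtrsim1/(\lambda_0T)$. The fourth term of~\eqref{eq:sharp} comes from Lemma~\ref{lem:bias} if $T\ge C_2k^2/q^2$, and from $\cE^{\rm w}\gtrsim1/T$ otherwise.

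If $k>\sqrt T$, use the same two cases with $\lambda=a/(15\sqrt T)$. Now $\kappa\ge\sqrt T$, and both cases give $\cE^{\rm w}\gtrsim1/\sqrt T$.
\hfill$\square$

\subsection{Discussion}\label{sec:disc}

Both questions are now settled: no learning rate avoids the local SGD terms, and the merging bias occurs at exactly the size given by Theorem~\ref{thm:upper}. The oracle built for Lemma~\ref{lem:bias} never activates the floor $\epsilon$, so the bias is also present in the pseudocode as originally printed.

The bounded version of that oracle also shows how restrictive \eqref{eq:var} is. Fix all indicators except $I_{rk,1}$. Then $D_{rk-1}$ is determined, while $D_{rk}$ takes two values at least $3\theta/16$ apart, each with probability at least $1/16$. Hence $\mathcal V_T\gtrsim(1-\beta_2)T/(Nk)$. For fixed $N$ and $\beta_2$, condition~\eqref{eq:var} therefore fails whenever $k=o(\sqrt T)$, although Theorem~\ref{thm:upper} still applies.

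\section{Conclusion}

We determined the worst-case rate of $k$-step Adam without bounded gradients or any assumption on the path of its learning rates. The period controls two errors. Local drift grows with $k$, while the squared bias of Adam decays as $1/k^2$. Their balance gives an exact window for linear speedup and, on heterogeneous data, a threshold at the third noise moment. The sharp rate is for a fixed $\beta_1$, a constant learning rate and the periods covered by~\eqref{eq:sharp}. We do not claim sharp dependence on $\beta_1$ or $\epsilon$, and for $k>\sqrt T$ we show only that the speedup is lost.

\end{document}
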